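# High-Accuracy Multicommodity Flow in Almost-Linear Time When Few Arcs Are Nearly Saturated

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimum cost $K$-commodity flow problem on a directed network with $m$ arcs and polynomially bounded integer data. Suppose that some optimal flow loads at most $r$ arcs to more than a fraction $1-\varepsilon$ of their capacity. Given $r$ and $\varepsilon$, but not the arcs themselves, a randomized scaling algorithm reduces the errors in cost and feasibility below any fixed inverse polynomial in
$$(Km)^{o(1)}\left[K(m+r^2)\,\varepsilon^{-2}+r^{\omega+1}\varepsilon^{-4}\right]$$
arithmetic operations, where $\omega$ is the matrix multiplication exponent. For fixed $\varepsilon$ and $r\le m^{0.29}$ this is almost linear in the number $Km$ of flow variables. The result extends to network flows with any number of linear side constraints, of which at most $r$ are nearly tight.

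## 1. Introduction

A multicommodity flow problem consists of single commodity problems tied together by one capacity constraint per arc. Often only a minority of these constraints are tight at the optimum. The partitioning method of Hartman and Lasdon [1972] exploits this by keeping a working basis whose order is the number of saturated arcs. We ask whether the whole running time can behave in the same way: the time for the single commodity problems, *plus* a term governed by the number of bottlenecks.

Our starting point is the algorithm of Schneur and Orlin [1995]. It penalizes excess flow, sends flow around cycles of one commodity at a time, and refines its step size in scaling phases. Its worst case bound is polynomial in the inverse of the accuracy. Their experiments contain three observations that the bound does not use. Between 6% and 21% of the arcs are saturated in the instances they tabulate. Nearly all of the time goes into finding cycles. About half of the cycles used come from a stored collection of earlier ones.

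Single commodity problems can now be solved in almost-linear time (Chen et al. [2022]; see also Wice [2026]). For directed multicommodity flow, Chen, Graur and Sidford [2025] reach relative error $\varepsilon$ in time almost linear in $Km/\varepsilon$; Kolmogorov [2026] gives further approximation results. Chen and Ye [2024] obtain high accuracy for certain regularized objectives. High accuracy for the linear problem is much more expensive. General linear programming bounds, such as that of Cohen, Lee and Song [2019], are at least quadratic in $Km$. The algorithm of van den Brand and Zhang [2023] takes $\tilde O(K^{2.5}\sqrt m\,n^{\omega-1/2})$ time on $n$ nodes. In fact, two commodities are already as hard as general linear programming (Itai [1978]; Ding, Kyng and Zhang [2022]).

The standard ways of exploiting $r$ bottlenecks multiply the size of the network by $r$ or more. Even if the arcs are named in advance, a cutting plane method for their prices (Vaidya [1996]; Jiang et al. [2020]) solves about $r$ flow problems on the entire network. Finding the arcs by constraint sampling (Clarkson [1995]) also takes about $r$ successive solves.

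We make the dependence on $r$ additive. All $m$ capacity constraints are present, and the bottlenecks are discovered during the run. The other constraints cannot simply be dropped, since the relaxed problem may have optimal solutions that violate them. Our almost-linear range allows polynomially many bottlenecks, though not a constant fraction of the arcs.

The algorithm rests on two ideas. First, when no single commodity cycle makes enough progress, either the scaling phase is complete or a suitable random arc is likely to be a bottleneck of the *optimal* flow. We then give that arc a price and continue from the current flow. Second, each augmentation sets aside a little capacity so that it can later be partly repeated or undone. This reserve pays for the price changes, so one potential function bounds all the work in a phase.

Several ingredients are borrowed. The barrier and the use of minimum ratio cycles come from Chen et al. [2022], and the cycles are found by the data structure of Chen et al. [2024]. Our master problem is of the type of Dantzig and Wolfe [1960]. Its volume term follows the ideas of Tarasov, Khachiyan and Erlikh [1988] and Vaidya [1996]. The lazy updating of constraints is similar to that of Young [2014].

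Section 2 states the results and the algorithm. Section 3 derives the optimality conditions. Section 4 analyzes the dual problem and counts the steps. Section 5 gives the implementation and completes the proofs, and Section 6 discusses extensions.

## 2. The Scaling Algorithm

In the multicommodity problem [MM], each commodity $k$ has its own supplies, arc costs $c^k_e$ and flow $x^k\ge0$. We minimize total cost subject to flow conservation and to $\sum_k x^k_e\le u_e$, where $u_e>0$. Taking $K$ disjoint copies of the network turns [MM] into a special case of

$$\text{[P]}\qquad \min\ c\cdot x\quad\text{s.t. flow conservation},\quad 0\le x\le U,\quad a_i\cdot x\le b_i\ \text{ for every row } i .$$

We assume that $U>0$ and that there are no isolated nodes or zero rows. Absolute values of vectors are taken by components.

A row is a *packing row* if $a_i\ge0$ and $b_i>0$, and its *range* is then $R_i=b_i$. Any other row has range $R_i=|b_i|+|a_i|\cdot U$. A row is *$\varepsilon$-tight* at $x$ if $b_i-a_i\cdot x<\varepsilon R_i$. A vector is *$\delta$-feasible* if it satisfies the bounds and violates the remaining constraints by at most $\delta$ in total.

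We count arithmetic operations on reals, including exponentials, logarithms and random draws. The constant $\omega$ is any exponent for which $p\times p$ matrices can be multiplied in $O(p^\omega)$ operations; $2.372$ is admissible. "With high probability" means that the failure probability is at most any prescribed inverse polynomial.

**Theorem 1:** *Let [MM] have integer data bounded by $(Km)^{O(1)}$. Let $\delta\ge(Km)^{-O(1)}$, $\varepsilon\in[1/(Km),1]$ and an integer $r\ge1$ be given. Suppose that some optimal flow has at most $r$ arcs with load above $(1-\varepsilon)u_e$. Then, with high probability, a $\delta$-feasible flow of cost at most the optimum plus $\delta$ can be found in*
$$(Km)^{o(1)}\left[K(m+r^2)\,\varepsilon^{-2}+r^{\omega+1}\varepsilon^{-4}\right]$$
*operations.*

This is the case $N=O(Km)$ of the next theorem, which we prove in Section 5.

**Theorem 2:** *Let [P] have $N$ arcs and nonzero row coefficients in total, at most $K$ nonzeros in each row, and integer data bounded by $N^{O(1)}$. Let $\delta\ge N^{-O(1)}$, $\varepsilon\in[1/N,1]$ and an integer $r\ge1$ be given. Suppose that $x^*$ is feasible and has at most $r$ rows that are $\varepsilon$-tight. Then, with high probability, a $\delta$-feasible solution of cost at most $c\cdot x^*+\delta$ can be found in*
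$$N^{o(1)}\left[(N+Kr^2)\,\varepsilon^{-2}+r^{\omega+1}\varepsilon^{-4}\right] \tag{1}$$
*operations.*

Throughout, $F^*=c\cdot x^*$ and $L=\log N$. We may assume that $r\le N$, $\delta\le1$ and $N$ is large. "Polynomial" means $N^{O(1)}$, and hidden constants may depend on the exponents in the theorem.

**Initial solution:** Put an inverse polynomial flow on every arc, small enough that each arc and each packing row carries at most $1/2$. Join every node to a new root by two opposite artificial arcs. Give these arcs flows of at least 1 that restore conservation, and capacities one unit above those flows. For each row that is not a packing row, add an artificial loop with coefficient $-1$ in that row, flow $2R_i$ and capacity $3R_i$. The resulting flow $x^0$ has at least inverse polynomial slack in every inequality. We extend $x^*$ by zeros.

Artificial arcs have cost $\Lambda$. For a flow in the enlarged network, let
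$$F(x)=c\cdot x+\Lambda\sum_i(a_i\cdot x-b_i)_+ .$$
We take $\Lambda$ polynomial and at least $(2|c|\cdot U+1)/\delta$, computed from the original data. Then any flow within its bounds with $F(x)\le F^*+\delta$ gives the solution required by Theorem 2 when restricted to the original arcs.

We also write the bounds in the form $a_i\cdot x\le b_i$, and call bounds and rows together *constraints*. Let $w_i$ be the number of nonzeros of constraint $i$. Changing $N$ by a constant factor, we set $N=\sum_i w_i$. Let $Z$ be polynomial with $Z\ge2(|b_i|+|a_i|\cdot U)$ for all $i$.

**Finding cycles:** Give each arc a length $\tilde\ell_j>0$ and a gradient $\tilde g_j$. A closed walk $C$ may use arcs in either direction. Its gradient $\tilde g(C)$ is the signed sum over its arcs, and its length $\tilde\ell(C)$ counts every traversal. We use the dynamic minimum ratio cycle structure of Chen et al. [2024, Section 3], together with the forest through which it routes flow. Kyng et al. [2026] give a simpler construction.

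**Proposition 1 (Chen et al. [2024]):** *Let a network have at most $N$ arcs, with lengths, inverse lengths and gradients bounded by $\exp(O(\log^2N))$. For some $\gamma=N^{o(1)}$, a deterministic data structure supports changes to the length and gradient of single arcs, with the following properties.*

- *It explicitly maintains a forest on copies of the nodes. Each forest edge is a copy of an arc or joins two copies of one node, and each arc has at most $\gamma$ copies.*
- *Initialization and $t$ changes take at most $\gamma(N+t)$ time and forest updates.*
- *In time $\gamma$ it returns a closed walk $C$, given as at most $\gamma$ forest paths and single arcs, such that*
$$\frac{\tilde g(C)}{\tilde\ell(C)}\le\frac1\gamma\ \min_{\text{circulations }\Delta\ne0}\ \frac{\tilde g\cdot\Delta}{\tilde\ell\cdot|\Delta|}.$$

**Parameter setting:** For a small constant $c_0$ and a large constant $C_0$, let
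$$\kappa=\frac{\varepsilon}{200\gamma},\quad \theta=\frac\kappa4,\quad \Gamma=\frac{\kappa}{1000},\quad \tau=\frac{c_0\theta}{L^4},\quad \alpha=\frac{c_0}{L},\quad P=4r+\lceil C_0L\rceil,\quad W=\frac N{10P}.$$
The scaling parameter $\mu$ starts at a polynomial value large enough that $F(x^0)\le F^*+N\mu$. It is halved after each phase.

**The flow and the reserve:** At any time, $p\le P$ rows are *priced* and all other constraints are *guarded*. Write the priced rows as $Ax\le b$, and let $\mathcal L(x,\lambda)=c\cdot x+\lambda\cdot(Ax-b)$.

The algorithm keeps a flow $f$ that satisfies conservation and a *reserve* $H\ge0$ on the arcs. Every guarded constraint has positive slack
$$s_i=b_i-a_i\cdot f-|a_i|\cdot H .$$
It also keeps *stored circulations* $h_1,\dots,h_T$. A phase is divided into rounds, and at the start of each round
$$8\sum_k|h_k|\le H. \tag{2}$$

Let $\psi_i=(Z/s_i)^\alpha/s_i$, so that $\psi_i\ge1/s_i$. With all sums taken over guarded constraints, and with $\lambda$ the current prices, define
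$$V=\frac1\alpha\sum_i w_i(Z/s_i)^\alpha,\qquad \ell=\sum_i w_i\psi_i|a_i|,\qquad g=\frac{c+A^{\mathsf T}\lambda}{\mu}+\sum_i w_i\psi_ia_i .$$
Then $g$ and $\ell$ are the gradients of $V+\mathcal L(f,\lambda)/\mu$ with respect to $f$ and $H$. We also need
$$\Pi=\ell\cdot H,\qquad Q=\sum_{\text{guarded rows}}w_i\psi_iR_i .$$

The algorithm works with estimates, maintained in Section 5, that satisfy
$$|\tilde\psi_i-\psi_i|\le20\Gamma\tilde\psi_i,\qquad \big|\tilde\pi_i-\tilde\psi_i\,|a_i|\cdot H\big|\le20\Gamma. \tag{3}$$
It computes $\tilde\ell,\tilde g,\tilde Q$ from $\tilde\psi$, and sets $\tilde\Pi=\sum_i w_i\tilde\pi_i$. By (3), both $|\tilde\ell-\ell|$ and $|\tilde g-g|$ are at most $\kappa\tilde\ell/50$, and $|\tilde\Pi-\Pi|\le(\Pi+N)/100$.

**The prices:** Define affine functions of $\lambda\in\mathbb R^p$ as follows. Let $t_0=(\mathcal L(f,\lambda)+pZ\Lambda)/(\mu W)$. Each stored circulation gives a *stored term* $t_k=(c+A^{\mathsf T}\lambda)\cdot h_k/(\mu W)$. Each priced row gives two *box terms*, $Z\lambda_i/(\mu W)$ and $Z(\lambda_i-\Lambda)/(\mu W)$.

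The function $t_0-\sum_{k\ge1}|t_k|$ is a Lagrangian dual for minimizing $F$ over the flows $f-\sum z_kh_k$ with $|z_k|\le1$. We smooth it using
$$G(t,\sigma)=|t|+\sigma\exp(-|t|/\sigma),\qquad G(t,0)=|t|.$$
Let $q_k$ be the gradient of $t_k$. For an invertible $p\times p$ matrix $S$, put $\sigma_k=\|S^{\mathsf T}q_k\|$ and
$$D(\lambda,S)=t_0(\lambda)-\sum_{k\ge1}G(t_k(\lambda),\sigma_k)+\log|\det S|,\qquad \Psi=\max D .$$
Each round begins by maximizing $D$, and uses the maximizer $(\lambda,S)$ throughout. For $p=0$ the function $D$ is a constant.

Let $z_k=\partial G/\partial t\in[-1,1]$, evaluated for term $k$ at the maximizer; if $q_k=0$, take $z_k=\operatorname{sgn}t_k$. The *induced flow* and the *value* of the round are
$$\hat x=f-\sum_{\text{stored}}z_kh_k,\qquad v=\mu W\Big(t_0(\lambda)-\sum_{k\ge1}z_kt_k(\lambda)\Big).$$
Both refer to the start of the round.

**The steps:** There are two kinds of step.

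- A *push* on a walk $C$ sends $\Gamma/\tilde\ell(C)$ units around $C$. For each traversal of an arc $j$, it adds $\theta$ times this amount to $H_j$.
- A *release* multiplies $H$ by $1-\eta$, where $\eta=\Gamma/\tilde\Pi$.

Let $\Delta$ be the change in $f$ since the round began, and let $\beta$ be the product of its factors $1-\eta$. Let $X(\cdot)$ be the resulting change in the affine function $t_0$. Its gradient is $q=A\Delta/(\mu W)$. Define
$$\|X\|=\big(X(\lambda)^2+\|S^{\mathsf T}q\|^2\big)^{1/2}.$$
The algorithm tracks $\|X\|$ within a factor of 2. A round is *full* when this estimate reaches $\tau$, or when the number of releases reaches $\tau W/\Gamma$. The last step is shortened so that the threshold is met exactly, and it counts as the corresponding fraction of a step.

```
begin
  x := x0; all constraints are guarded;
  repeat                                               {phase}
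    f := (1 - ζ0) x + ζ0 x0; H := 0; discard stored circulations;
    repeat                                             {round}
      maximize D, and record the value v;
      while the round is neither full nor stalled do
        obtain a walk C from Proposition 1;
        if g~(C) ≤ -κ l~(C) then push on C
        else if Π~ ≥ N then release
        else the round is stalled;
      multiply each stored circulation by β; store βθΔ/8;
      if stalled and Q~ > 100N/ε then
        price one guarded row i, drawn with probability w_i ψ~_i R_i / Q~;
    until the round stalled and no row was drawn;
    x := the induced flow of the last round;
    if 11Nμ ≤ δ/2 then stop, else μ := μ/2;
end
```

Here $\zeta_0$ is an inverse polynomial, small enough that the mixing raises $F$ by at most $\mu$.

**Termination rules:** The algorithm also stops if it would price more than $P$ rows, if it reads a slack below $Z(3N)^{-1/\alpha}$, or if it exceeds a time limit of the form (1). In every case it returns the induced flow of the round with the least value.

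## 3. Optimality Conditions

If the walk returned by Proposition 1 fails the test for a push, then $|\tilde g\cdot h|\le\gamma\kappa\,\tilde\ell\cdot|h|$ for every circulation $h$. By (3),
$$|g\cdot h|\le\frac{\varepsilon}{100}\,\ell\cdot|h|\qquad\text{for every circulation }h. \tag{4}$$
This is our approximate optimality condition. We first show that the steps make progress, and then what (4) implies at a stall.

**Lemma 1:** *The steps keep all guarded slacks positive, and (2) holds at the start of every round. A push lowers $V+\mathcal L(f,\lambda)/\mu$ by at least $\kappa\Gamma/2$, and a release lowers it by at least $0.9\,\Gamma$. A shortened step gains at least the corresponding fraction of these amounts.*

**Proof:** Let a step change $f$ by $f'$ and $H$ by $H'$, and suppose that $a=\ell\cdot(|f'|+|H'|)\le0.1$. The changes $s_i'$ in the slacks satisfy $\sum_i w_i\psi_i|s_i'|\le a$, so $|s_i'|\le a s_i$. The second derivative of the $i$th term of $V$ is $(1+\alpha)w_i\psi_i/s_i$. Hence the error of the linear approximation to $V$ is at most $2a^2$.

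For a push, $a\le1.01\Gamma$. The linear term is at most $(-\kappa+\kappa/50+1.01\theta)\Gamma\le-0.7\kappa\Gamma$.

For a release, $\tilde\Pi\ge N$ gives $0.98\tilde\Pi\le\Pi\le1.03\tilde\Pi$. So $a\le1.03\Gamma$, and the linear term is $-\eta\Pi\le-0.98\Gamma$.

Since $\Gamma=\kappa/1000$, the stated gains follow. Finally, throughout a round we have $H\ge\beta(H_{\rm start}+\theta|\Delta|)$, which restores (2) when the round ends. ∎

We record some properties of $G$. With $y=t/\sigma$,
$$G_t=\operatorname{sgn}(y)(1-e^{-|y|}),\qquad G_\sigma=(1+|y|)e^{-|y|},\qquad d^2G=\frac{e^{-|y|}}{\sigma}(dt-y\,d\sigma)^2. \tag{5}$$
Thus $G$ is convex, positively homogeneous, nondecreasing in $\sigma$, and 1-Lipschitz in each argument. Also $G\ge\max(|t|,\sigma)$.

The last inequality, applied to the box terms, shows that they dominate both $t_0$ and $\log|\det S|$ when $\lambda$ or $S$ is large. So the maximum of $D$ is attained. Moreover, $\lambda$ and $S$ are polynomially bounded wherever $D\ge-N^{O(1)}$.

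Around any point $(\lambda,S)$ we use *local coordinates* $\xi=(\zeta,Y)$, with $Y\succ-I$ symmetric, for the point $(\lambda+S\zeta,\ S(I+Y))$. We put $\|\xi\|^2=\|\zeta\|^2+\|Y\|_F^2$. Since $D$ depends on $S$ only through $SS^{\mathsf T}$, these coordinates represent every point. The function $D$ is concave in $\xi$. Let
$$\rho_k=\sigma_kG_\sigma(t_k,\sigma_k),\qquad \nu_k=S^{\mathsf T}q_k/\sigma_k,\qquad M=\sum_k\rho_k\nu_k\nu_k^{\mathsf T},$$
where terms with $q_k=0$ have $\rho_k=0$ and are omitted. The gradient of $D$ with respect to $Y$ at $\xi=0$ is $I-M$. At the maximizer, therefore,
$$M=I,\qquad \sum_k\rho_k=p,\qquad t_0-\sum_{k\ge1} z_kt_k\ \text{ is a constant function}. \tag{6}$$

**Lemma 2:** *At the start of each round:*

a) *The induced flow satisfies conservation and the guarded constraints, and $F(\hat x)\le v$.*

b) *$v-F^*\le\mathcal L(f,\lambda)-\mathcal L(x^*,\lambda)+\mu Wp$.*

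c) *$W\Psi\ge v/\mu-O(NL)$.*

**Proof:**

a) By (2), $|\hat x-f|\le H$, so the guarded constraints hold. For $\lambda'\in[0,\Lambda]^p$, the absolute values of the box terms sum to $pZ\Lambda/(\mu W)$. By (6),
$$\frac{\mathcal L(\hat x,\lambda')}{\mu W}=t_0(\lambda')-\sum_{\text{box}}|t_k(\lambda')|-\sum_{\text{stored}}z_kt_k(\lambda')\le\frac v{\mu W}.$$
The maximum of $\mathcal L(\hat x,\lambda')$ over these $\lambda'$ is $F(\hat x)$.

b) By (5), $z_kt_k\ge\max(0,|t_k|-\rho_k)$ at the maximizer. Use the first bound for stored terms and the second for box terms. Writing $\lambda_-$ for the negative part of $\lambda$, we get
$$v\le\mathcal L(f,\lambda)+\mu Wp-2Z\|\lambda_-\|_1 .$$
Since $x^*$ is feasible, $\mathcal L(x^*,\lambda)\le F^*+Z\|\lambda_-\|_1$. Adding the two inequalities proves the claim.

c) Homogeneity gives $G(t_k,\sigma_k)=z_kt_k+\rho_k$. Hence $\Psi=v/(\mu W)-p+\log|\det S|$. From $M=I$ we obtain
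$$(SS^{\mathsf T})^{-1}=\sum_k(\rho_k/\sigma_k^2)\,q_kq_k^{\mathsf T}.$$
Let $s$ be the least singular value of $S$. Since $\rho_k\le\sigma_k$ and $\sigma_k\ge s\|q_k\|$, it follows that $s^{-2}\le s^{-1}\sum_k\|q_k\|$. So $1/s$ is polynomially bounded and $\log|\det S|\ge-O(pL)$. Finally, $Wp\le N/10$. ∎

**Lemma 3:** *Suppose that a round with value $v$ stalls while $\alpha V\le3N$. Let $s_i^*=b_i-a_i\cdot x^*$, and let $E=\sum w_i\psi_is_i^*$, summed over the guarded constraints. Then*
$$\frac{v-F^*}{\mu}+0.99\,E\ \le\ 6N+\frac{\varepsilon Q}{25}. \tag{7}$$

**Proof:** Consider the circulation $h=x^*-f$. For a guarded constraint, $a_i\cdot h=s_i+|a_i|\cdot H-s_i^*$. Therefore
$$g\cdot h=\frac{\mathcal L(x^*,\lambda)-\mathcal L(f,\lambda)}{\mu}+\alpha V+\Pi-E .$$
A bound involves only one variable, so it satisfies $|a_i|\cdot|h|\le s_i+|a_i|\cdot H+s_i^*$. A guarded packing row satisfies $|a_i|\cdot|h|\le a_i\cdot x^*+a_i\cdot f\le2R_i$. Any other row, including its loop, satisfies $|a_i|\cdot|h|\le4R_i$. Hence
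$$\ell\cdot|h|\le\alpha V+\Pi+E+4Q .$$
At a stall $\tilde\Pi<N$, so $\alpha V+\Pi\le5N$. Now (4) gives
$$\frac{\mathcal L(f,\lambda)-\mathcal L(x^*,\lambda)}{\mu}+0.99E\le5.05N+\frac{\varepsilon Q}{25}.$$
Since the round began, $\mathcal L(f,\lambda)/\mu$ has changed by $W|X(\lambda)|\le2\tau W$. Lemma 2(b) and $Wp\le N/10$ complete the proof. ∎

The term $E$ on the left of (7) is what identifies the bottlenecks.

**Corollary 1:** *Under the hypothesis of Lemma 3:*

a) *If $\tilde Q\le100N/\varepsilon$, then $v\le F^*+11N\mu$.*

b) *If $\tilde Q>100N/\varepsilon$ and $v\ge F^*$, then the row drawn is $\varepsilon$-tight at $x^*$ with probability at least $1/2$.*

**Proof:** In case (a) we have $Q\le101N/\varepsilon$ and $E\ge0$, so (7) gives the claim.

In case (b) we have $Q\ge99N/\varepsilon$. Let $Q'$ be the part of $Q$ due to rows that are not $\varepsilon$-tight at $x^*$. These rows have $s_i^*\ge\varepsilon R_i$, so $E\ge\varepsilon Q'$. By (7), $0.99\,Q'\le(6/99+1/25)Q$, and thus $Q'\le0.11Q$. By (3), the sampling weights are within 1% of the true weights. ∎

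## 4. The Smoothed Dual and Performance Analysis

We measure progress by the potential $\Phi=V+W\Psi$. Section 4.1 studies how $\Psi$ changes, and Section 4.2 counts steps and rounds.

### 4.1 Stability of the smoothed dual

**Lemma 4:**

a) *In local coordinates at the maximizer, $D(\xi)\le\Psi-\Omega(L^{-4})\min(\|\xi\|^2,\|\xi\|)$ for all $\xi$.*

b) *From a point with $\Psi-D=O(L)$, a point with $\Psi-D\le\exp(-L^2)$ can be computed in $(T+p)(p+1)^{\omega-1}L^{O(1)}$ operations.*

**Proof:** Take local coordinates at a point where $S$ is polynomially bounded. We claim that on a ball $\|\xi\|\le c_1/L$, for a small constant $c_1$,
$$-\nabla^2D\preceq O(L^2)(1+\|M\|)\,I,\qquad\text{and}\qquad -\nabla^2D\succeq\Omega(L^{-3})\,I\ \text{ if }\tfrac12I\preceq M\preceq2I. \tag{8}$$

Let $\sigma_k$ and $y_k=t_k/\sigma_k$ denote values at the center. On the ball, $\sigma_k$ changes by a factor within $1\pm c_1/L$, and $y_k$ changes by at most $2c_1(1+|y_k|)/L$. The $\sigma_k$ and the number of terms are polynomially bounded. So, for a large constant $C_1$, the terms with $|y_k|>C_1L$ together contribute less than $1/N$ to $M$ and to the Hessian.

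For each remaining term, $e^{-|y|}$ varies by at most a constant factor on the ball, and
$$\frac{\rho_k}{1+C_1L}\le\sigma_ke^{-|y_k|}\le\rho_k .$$
By (5), the second derivative of this term in a direction $(\zeta,Y)$ is $e^{-|y|}(\dot t-y\dot\sigma)^2/\sigma+G_\sigma\ddot\sigma$, where
$$\dot t=\sigma_k\,\nu_k\cdot\zeta,\qquad|\dot\sigma|\le\sigma_k\|Y\nu_k\|,\qquad0\le\ddot\sigma\le2\sigma_k\|Y\nu_k\|^2 .$$
We have $\sum_k\rho_k(\nu_k\cdot\zeta)^2=\zeta^{\mathsf T}M\zeta$ and $\sum_k\rho_k\|Y\nu_k\|^2\le\|M\|\,\|Y\|_F^2$. The determinant contributes between $\frac12\|Y\|_F^2$ and $2\|Y\|_F^2$. This proves the upper bound in (8).

For the lower bound, use $(a-b)^2\ge a^2/2-b^2$. The terms together contribute at least
$$\max\{0,\ \Omega(1/L)\|\zeta\|^2-O(L^2)\|Y\|_F^2\}.$$
This is at least a small multiple of $L^{-2}$ times the second expression. Adding $\frac12\|Y\|_F^2$ proves (8).

Part (a) follows from (8) and $M=I$ inside the ball, and from concavity outside it.

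For part (b), take gradient steps, recentering the coordinates after each one. If the gradient has norm $d$, then $\|M-I\|\le d$. By (8), a step whose length is a small multiple of $\min(d,1)/L^2$ gains $\Omega(\min(d^2,1)/L^2)$. If $d$ is below a small multiple of $L^{-4}$, the lower bound in (8) places the maximizer inside the ball and gives $\Psi-D=O(L^3d^2)$. In all cases a step gains at least $\min(\Psi-D,1)/L^{O(1)}$. So $L^{O(1)}$ steps suffice. Each step needs a constant number of matrix products with dimensions at most $p$, $p$ and $T+2p$. ∎

By Lemma 4 and (5), we can compute $\lambda$, $SS^{\mathsf T}$, the $z_k$ and $v$ with errors smaller than every inverse polynomial. Since $\ell_j\ge1/Z$, such errors are absorbed by the margins in our estimates and in the final accuracy. We therefore treat the maximizer as exact.

The next lemma is the center of the analysis. Moving the flow changes the best prices, which costs an amount of second order in $\|X\|$. Storing the move gains an amount of first order.

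**Lemma 5:** *A round with $n_1$ pushes and $n_2$ releases, followed by the update of the stored circulations, lowers $\Phi$ by at least*
$$\tfrac12\kappa\Gamma n_1+0.4\,\Gamma n_2+\tfrac1{20}\theta W\|X\| .$$
*The value of the new function $D$ at the old maximizer is within 1 of the new maximum.*

**Proof:** Since $\Gamma n_2\le\tau W$ and each release has $\tilde\Pi\ge N$, we have $1-\beta\le\tau\le0.04$.

Let $J$ be the sum of $G(t_k,\sigma_k)$ over the stored terms at the start of the round. By (6), $J\le\sum_{\text{stored}}|t_k(\lambda)|+p$. Whenever a release occurs, (4) holds. The barrier part of $g$ is at most $\ell$ in absolute value, so $W|t_k(\lambda)|\le1.01\,\ell\cdot|h_k|$. At that moment $H\ge0.96\cdot8\sum_k|h_k|$. Therefore
$$WJ\le\frac{1.01}{7.68}\,\Pi+\frac N{10}\le\frac{\tilde\Pi}4 .$$
Multiplying by $\eta$ and summing over the releases gives
$$(1-\beta)J\le\frac{\Gamma n_2}{4W}\le\frac\tau4. \tag{9}$$

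By homogeneity, the new function $D'$ satisfies, at every point,
$$D'-D=X-\frac{\beta\theta}{8}\,G(X,\|S^{\mathsf T}q\|)+(1-\beta)\sum_{\text{old stored}}G(t_k,\sigma_k).$$
Use local coordinates at the old maximizer. There $G(X,\|S^{\mathsf T}q\|)\ge\|X\|/\sqrt2$. So at $\xi=0$ the difference is at most
$$X(\lambda)-0.08\,\theta\|X\|+(1-\beta)J .$$

Each term $G(t_k,\sigma_k)$ is globally Lipschitz in $\xi$, with constant $2\sigma_k\le2G(t_k,\sigma_k)$ evaluated at $\xi=0$. Hence $D'-D$ is Lipschitz with constant $2a$, where $a=\|X\|+(1-\beta)J\le3\tau$. By Lemma 4(a), the maximum of $D'$ exceeds $D'(0)$ by $O(L^4a^2)$. For small $c_0$ this is at most $\theta a/50$, which proves the last assertion. With (9),
$$W(\Psi'-\Psi)\le WX(\lambda)-\tfrac1{20}\theta W\|X\|+\tfrac12\Gamma n_2 .$$
Lemma 1 gives $V'-V+WX(\lambda)\le-\frac12\kappa\Gamma n_1-0.9\,\Gamma n_2$. Adding the two inequalities proves the lemma. ∎

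We next show that pricing a row does not undo the progress already made.

**Lemma 6:** *Let row $i$ be added to the priced rows. Put $e_i=a_i\cdot f-b_i$ and $\hat a=\sum_k|a_i\cdot h_k|$. If $\hat a=0$ or $e_i\le-2\hat a$, then the new maximum satisfies*
$$\Psi'\le\Psi+\frac{\Lambda(e_i)_+}{\mu W}+O(L).$$
*The old maximizer extends to a point whose value is within $O(L)$ of $\Psi'$.*

**Proof:** Take any point $((\lambda,\lambda_i),S')$ in dimension $p+1$. Let $\sigma$ be the norm of the last row of $S'$. Let $S_0$ consist of the other rows, and put $S=(S_0S_0^{\mathsf T})^{1/2}$. Then $|\det S'|\le\sigma\det S$.

Put $\bar y=\max(|\lambda_i|,\sigma)$ and $B=G(\lambda_i,\sigma)+G(\lambda_i-\Lambda,\sigma)-\Lambda$. Since $G$ is 1-Lipschitz in each argument,
$$D'\le D(\lambda,S)+\frac{\lambda_ie_i+2\hat a\bar y-ZB/2}{\mu W}+\Big(\log\sigma-\frac{ZB}{2\mu W}\Big).$$
From $G\ge\max(|t|,\sigma)$ we get
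$$B\ge\max\{\,2\operatorname{dist}(\lambda_i,[0,\Lambda]),\ \ \bar y-\lambda_i,\ \ 2\sigma-\Lambda\,\}.$$
Recall that $|e_i|\le Z/2$. If $\hat a=0$, the first bound on $B$ makes the numerator of the middle term at most $\Lambda(e_i)_+$. If $e_i\le-2\hat a$, then $\lambda_ie_i+2\hat a\bar y\le|e_i|(\bar y-\lambda_i)$, and the second bound makes this numerator nonpositive. The third bound, together with $B\ge0$, makes the last term at most $O(L)$.

For the extension, take $\lambda_i=\Lambda$ if $e_i>0$ and $\lambda_i=0$ otherwise. Append to the old $S$ a diagonal entry that is a sufficiently small inverse polynomial. The resulting value is at least $\Psi+\Lambda(e_i)_+/(\mu W)-O(L)$. ∎

A row drawn by the algorithm was guarded, so $e_i<-|a_i|\cdot H\le-8\hat a$. Pricing it also deletes a positive term from $V$. Thus it raises $\Phi$ by at most $O(WL)$.

At the start of a phase nothing is stored. Adding the priced rows one at a time gives
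$$W\Psi\le F(f)/\mu+O(NL). \tag{10}$$
The first maximizer of the phase is found in the same way, by $p$ applications of Lemma 4(b).

### 4.2 The number of steps and rounds

Call a round *regular* if it and all earlier rounds have value at least $F^*$. Once a round is not regular, the algorithm has already recorded an acceptable answer.

**Lemma 7:** *In each phase there are at most $PN^{o(1)}/\varepsilon^2$ regular rounds. They contain at most $N^{1+o(1)}/\varepsilon^2$ steps, and $\alpha V\le3N$ holds throughout them.*

**Proof:** We use induction on the phases. A phase with a regular round starts with $F(f)\le F^*+23N\mu$. For the first phase this follows from the choice of $\mu$. For later phases it follows from Corollary 1(a) and Lemma 2(a).

The mixing with $x^0$ makes every guarded slack at least an inverse polynomial. For small $c_0$, the phase therefore starts with $V\le2N/\alpha$. All pricings together raise $\Phi$ by $O(PWL)=O(NL)$. By (10), Lemma 5 and Lemma 2(c), at the start of each regular round
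$$V+\frac{F^*}\mu-O(NL)\ \le\ \Phi\ \le\ \frac{2N}\alpha+\frac{F^*}\mu+O(NL).$$
The hidden constants here do not depend on $c_0$. By Lemma 1, $V$ rises by at most $2\tau W$ within a round. Hence $\alpha V\le3N$ throughout, provided $c_0$ is small.

The same bounds show that the decreases in Lemma 5, summed over all regular rounds of the phase except the last, total $O(NL)$. In the last one, the gains in Lemma 1 total $O(NL)$, because $V\ge0$ and $|X(\lambda)|\le2\tau$. So there are $O(NL/(\kappa\Gamma))=N^{1+o(1)}/\varepsilon^2$ unshortened steps.

A full round has $\|X\|\ge\tau/2$ or $\Gamma n_2=\tau W$. In either case it lowers $\Phi$ by at least $\theta\tau W/40$. So there are $O(PL/(\theta\tau))=PN^{o(1)}/\varepsilon^2$ full rounds. At most $P+1$ rounds stall, and each round has at most one shortened step. ∎

In particular, regular rounds have $s_i\ge Z(3N)^{-1/\alpha}$. Their lengths and gradients thus lie in the range allowed by Proposition 1.

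## 5. Implementation

### 5.1 Maintaining the flow and the estimates

We attach dynamic trees (Sleator and Tarjan [1983]) to the forest of Proposition 1. Along a path, they update the flow, the reserve and the *traffic*, which is the total amount sent across an arc in either direction. They also sum arc weights along a path, and find edges whose traffic has passed a preset limit. When a copy leaves the forest, its totals are credited to its arc. We store $H$ as a scalar times a vector, so a release changes only the scalar. A step, or a reading of one arc, then costs $N^{o(1)}$.

**Lemma 8:** *The estimates (3) and the structure of Proposition 1 can be maintained through $t$ steps in $(N+t)N^{o(1)}$ operations, plus $PKN^{o(1)}$ for each round.*

**Proof:** To *refresh* constraint $i$, we read its $w_i$ arcs, make $\tilde\psi_i$ and $\tilde\pi_i$ exact, and update $\tilde\ell$ and $\tilde g$ on those arcs. We also restart the two counts described next.

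*Pushes.* Give each pair $(i,j)$ with $a_{ij}\ne0$ the period $\Gamma/(w_i\tilde\psi_i|a_{ij}|)$. This is at least $\Gamma/\tilde\ell_j$. We *inspect* arc $j$ whenever:

- one of its copies has carried traffic $\Gamma/(\gamma\tilde\ell_j)$ since the last inspection;
- one of its copies is created or removed;
- it appears as a single arc in a pushed walk; or
- $\tilde\ell_j$ changes.

An inspection raises an *alarm* for each pair $(i,j)$ whose traffic, since its last alarm or refresh, has reached its period. A heap at arc $j$ finds these pairs. We refresh constraint $i$ after $w_i$ alarms.

*Releases.* We also refresh constraint $i$ when $(1+\tilde\pi_i)\sum\eta\ge\Gamma$, where the sum runs over the releases since its last refresh. One further heap detects this.

We now check (3). Between steps, the uninspected traffic on arc $j$ is at most $\Gamma/\tilde\ell_j$, and one push adds at most as much again. So each alarm accounts for at most three periods, and each pair has at most two periods outstanding. Since the last refresh, pushes have therefore changed $a_i\cdot f$ by at most $5\Gamma/\tilde\psi_i$. They have raised $|a_i|\cdot H$ by at most $\theta$ times that amount.

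In particular $\tilde\psi_i|a_i|\cdot H\le\tilde\pi_i+1$ throughout, so releases have changed $|a_i|\cdot H$ by at most $\Gamma/\tilde\psi_i$. Altogether $s_i$ has changed by at most $7\Gamma/\tilde\psi_i$. This is at most $7\Gamma$ times its value at the refresh, which gives (3).

It remains to count the work. Summed over all pairs, one push supplies at most one period of traffic. So there are no more alarms than pushes, and a refresh caused by alarms is charged to its $w_i$ alarms. One release increases $\sum_i w_i(1+\tilde\pi_i)\sum\eta$ by at most $\eta(N+\tilde\Pi)\le2\Gamma$. A refresh caused by releases removes at least $w_i\Gamma$ from this sum. Hence all refreshes together update $O(t)$ arcs.

Traffic limits cause at most $\gamma$ inspections per push on average. The other inspections are charged to the events that cause them. Finally, changing the prices or pricing a row updates $O(PK)$ arcs. A balanced tree on the rows maintains $\tilde Q$ and performs the sampling. ∎

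To track $\|X\|$, we draw a fresh normalized Gaussian matrix $\Xi$ with $O(L)$ rows in each round. The quantities $c\cdot\Delta$, $\lambda\cdot A\Delta$ and $\Xi S^{\mathsf T}A\Delta$ are sums of arc weights along the pushed walks. Only the weights on the $O(PK)$ arcs of priced rows change between rounds. We estimate $\|X\|$ by replacing $S^{\mathsf T}q$ with $\Xi S^{\mathsf T}q$. The fraction for a shortened push is found by solving a quadratic equation.

The matrix $\Xi$ affects only the moment at which the round ends. The sequence of steps that the round would otherwise take is independent of $\Xi$. Each push moves $S^{\mathsf T}q$ along a segment, which lies in a subspace of dimension two. With high probability, $\Xi$ preserves norms within a factor of 2 on polynomially many fixed subspaces of dimension two (Johnson and Lindenstrauss [1984]). This is the estimate assumed in Section 2.

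The stored circulations are never written out. The function $D$ needs only $c\cdot h_k$ and $Ah_k$, and $A\Delta$ is found at the end of a round by reading $O(PK)$ arcs. An induced flow equals the initial flow of its phase plus a known linear combination of the changes $\Delta$ of the rounds. We construct it by replaying the recorded forest operations of the phase, multiplying each push by the coefficient of its round. This is done once per phase and once for the output.

### 5.2 Running time

**Proof of Theorem 2:** There are $O(L)$ phases. By Lemma 7, each has at most $\bar T=PN^{o(1)}/\varepsilon^2$ regular rounds. By Lemmas 7 and 8, the network operations in these rounds cost $N^{o(1)}(N/\varepsilon^2+\bar TPK)$. By Lemmas 4, 5 and 6, their maximizations of $D$, and the one that follows them, cost $N^{o(1)}\bar T^2P^{\omega-1}$. Since $P=O(r+L)$, the total has the form (1). We set the time limit to cover it.

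By Corollary 1(b), each row drawn in a regular round is $\varepsilon$-tight at $x^*$ with conditional probability at least $1/2$. There are at most $r\le P/4$ such rows, and none is drawn twice. By the Chernoff bound, the probability of $P$ draws in regular rounds is at most $\exp(-P/8)$, which is as small as required for large $C_0$.

With high probability, then, no termination rule interrupts the regular rounds. Either some round has value below $F^*$, or all rounds are regular and the last phase is completed. In the second case Corollary 1(a) gives a round with $v\le F^*+\delta/2$. In both cases Lemma 2(a) shows that the output satisfies $F\le F^*+\delta$. The choice of $\Lambda$ completes the proof. ∎

Theorem 1 follows by taking $x^*$ to be the given optimal flow and imposing the redundant bounds $x^k_e\le u_e$. Every capacity constraint is a packing row with $K$ nonzeros and range $u_e$.

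## 6. Extensions and Summary

If the instance is not extremely close to being infeasible, the parameters $r$ and $\varepsilon$ need not be supplied. Let $r(\varepsilon)$ be the least positive integer such that some optimal flow has at most $r(\varepsilon)$ arcs that are $\varepsilon$-tight.

**Corollary 2:** *Let the data of [MM] and $\delta$ be as in Theorem 1. Suppose that the instance stays feasible when all capacities are multiplied by $1-\eta_0$, for a given $\eta_0\ge(Km)^{-O(1)}$. Then, with high probability and without knowledge of $r(\cdot)$, a $\delta$-feasible flow of cost at most the optimum plus $\delta$ can be found in*
$$(Km)^{o(1)}\min_{1/(Km)\le\varepsilon\le1}\left[K\big(m+r(\varepsilon)^2\big)\varepsilon^{-2}+r(\varepsilon)^{\omega+1}\varepsilon^{-4}\right]$$
*operations.*

**Proof:** Let $x^*$ be optimal, let $\lambda^*$ be optimal arc prices, and let $x'$ be feasible for the reduced capacities. Duality gives $F^*\le c\cdot x'-\eta_0\,\lambda^*\cdot u$, so $\lambda^*$ is polynomially bounded. Optimal node potentials for the single commodity problems with costs $c^k+\lambda^*$ can be taken to be residual shortest path distances. They too are polynomially bounded.

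Choose $\Lambda$ above both bounds. By weak duality, every induced flow has $F\ge F^*$. Thus every round is regular, whatever values of $r$ and $\varepsilon$ are used.

Lemma 7 and Corollary 1(a) do not use the bound on the number of tight rows. So, with high probability, any run that completes its last phase is correct. Try the $O(L^2)$ pairs $(r,\varepsilon)$ of powers of two in increasing order of (1), and stop at the first such run. A run with $r\ge r(\varepsilon)$ completes with high probability. ∎

The margin $\varepsilon$ is unlikely to be removable. Take a feasible two-commodity instance with zero costs, and enlarge its capacities by the factor $1/(1-\varepsilon)$ for an inverse polynomial $\varepsilon$. It then has an optimal flow with no $\varepsilon$-tight arc. A version of Theorem 1 with only polylogarithmic dependence on $1/\varepsilon$ would solve all such instances to high accuracy in almost-linear time. By Ding, Kyng and Zhang [2022], it would do the same for every linear program with polynomially bounded data and solutions.

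We have shown that, for a fixed margin and up to $m^{0.29}$ unknown bottlenecks, high-accuracy multicommodity flow takes time almost linear in the number of flow variables. The bounds are asymptotic and count arithmetic operations; we have not tested the algorithm computationally. Two questions remain open. Can the factor $\varepsilon^{-2}$ on the network term be reduced to $\varepsilon^{-1}$? Can the margin be dispensed with when the optimal flow is unique?
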